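# On the clique number and the accuracy of sparse quadratic models that interpolate at coordinate points

Claude

*Autonomous unpublished manuscript*

**Abstract:** If the second derivative matrix of a function of $n$ variables has a known sparsity pattern, then fewer function values are needed to define a quadratic model. We ask whether sparsity also makes the model more accurate. Let $M$ bound the third derivatives throughout $\mathcal R^n$, and let $\rho$, $\omega$ and $\chi$ be the spectral radius, clique number and chromatic number of the graph of the pattern. Wherever the interpolation points are placed, the greatest value of Powell's Lagrange function error bound on a ball of radius $\Delta$ is at least a multiple of $(\sqrt n+\rho)M\Delta^3$. For the coordinate points of his initial model, however, we prove that the actual error is at most a multiple of $(\sqrt n+\min[\omega^2,\chi])M\Delta^3$. Thus the worst error of that model has the order $\sqrt n$ for almost every pattern, although it has the order $n$ in the dense case. The norm of its second derivative matrix is at most $1+4\omega^2$ times the greatest norm of the true one, for every $n$, and here the exponent two is best possible. We find also the exact order of the worst error for sums of functions of at most $r$ variables, namely $\sqrt n+\min[r^2,n]$.

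## 1. Introduction

Suppose that a smooth function $F(\underline x)$, $\underline x\in\mathcal R^n$, has to be minimized from its values alone, and that some of its mixed second derivatives are known to vanish. We record this information in a graph $\mathcal G$ with vertices $1,2,\ldots,n$ and edge set $\mathcal E$. We say that $F$ *has the pattern* $\mathcal G$ if $\partial_{jk}F$ is identically zero whenever $j$ and $k$ are distinct and not adjacent. It is natural to approximate $F$ by a quadratic

$$Q(\underline x)=c_Q+\underline g_Q^T(\underline x-\underline x_0)+\tfrac12(\underline x-\underline x_0)^TG_Q(\underline x-\underline x_0)\tag{1.1}$$

that has the same pattern. Its $m=2n+1+|\mathcal E|$ parameters are fixed by the conditions $Q(\underline x_i)=F(\underline x_i)$, $i=1,2,\ldots,m$, which we always assume to have a unique solution. The Lagrange function $\ell_i$ is the quadratic with this pattern that is one at $\underline x_i$ and zero at the other interpolation points.

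Let $F$ have continuous third derivatives that satisfy

$$\Big|\frac{d^3}{d\alpha^3}F(\underline x+\alpha\underline v)\Big|\le M,\qquad \underline x\in\mathcal R^n,\quad\|\underline v\|=1.\tag{1.2}$$

Powell (2001) proves the inequality

$$|Q(\underline x)-F(\underline x)|\le\tfrac16M\sum_{i=1}^m|\ell_i(\underline x)|\,\|\underline x-\underline x_i\|^3,\tag{1.3}$$

and he remarks that it survives in the sparse case. His initial interpolation points have the form

$$\underline x_0,\quad\ \underline x_0+\gamma_j\underline e_j\ \text{ and }\ \underline x_0+\beta_j\gamma_j\underline e_j\ \ (1\le j\le n),\quad\ \underline x_0+\gamma_j\underline e_j+\gamma_k\underline e_k\ \ (\{j,k\}\in\mathcal E),\tag{1.4}$$

where $\gamma_j=\pm\Delta$ and $\beta_j\in\{-1,2\}$. We call them *coordinate points*. Our results hold for every fixed choice of the numbers $\gamma_j$ and $\beta_j$.

In that paper sparsity serves to save work. Our question is whether it improves the accuracy too, and whether inequality (1.3) shows the improvement. The answer involves four parameters of $\mathcal G$. We let $\rho$ be the largest eigenvalue of its adjacency matrix, $d$ its greatest degree, $\omega$ the size of its largest clique, and $\chi$ its chromatic number. They satisfy $\omega\le\chi\le\rho+1$ (Wilf, 1967). Unmarked norms are Euclidean for vectors and spectral for matrices, and $c$ and $C$ denote positive absolute constants whose values may change from line to line.

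We find in Section 2 that, on the ball $\|\underline x-\underline x_0\|\le\Delta$, the best uniform bound that inequality (1.3) can give has the order $(\sqrt n+\rho)M\Delta^3$, and that coordinate points achieve this order. The actual error can be much smaller. Let $\eta(\mathcal G)$ be the least number such that interpolation at coordinate points gives $|Q-F|\le\eta(\mathcal G)M\Delta^3$ on the ball, for every $F$ that has the pattern $\mathcal G$ and the property (1.2). Our main result is

$$c\,(\sqrt n+\omega)\ \le\ \eta(\mathcal G)\ \le\ \sqrt n+65\min[4\omega^2,\chi].\tag{1.5}$$

It determines the order of $\eta(\mathcal G)$ when $\chi=\omega$, which includes all banded, chordal and bipartite patterns, and also when $\omega\le n^{1/4}$. The latter case includes almost every pattern. Indeed, if each edge is present independently with probability $\frac12$, then $\omega\le3\log_2n$ and $\rho\ge n/3$ hold with probability tending to one. Table 1 gives some consequences.

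| Pattern | Best bound from (1.3) | Worst error at coordinate points |
|---|---|---|
| Dense | $n$ | $n$ |
| Band of half-width $w$ | $\sqrt n+w$ | $\sqrt n+w$ |
| Complete $t$-partite, equal parts, $t\ge2$ | $n$ | $\sqrt n+t$ |
| Almost every pattern | $n$ | $\sqrt n$ |

Table 1: Orders of magnitude, in units of $M\Delta^3$

The reason for the gain is that a sparse function cannot be altered near one interpolation point only. The alteration persists when most of the variables are changed, so alterations that belong to many edges add up at a distant point, where the bound on derivatives has to hold too. Section 3 applies this idea in its simplest form, to bound $\|G_Q\|$ without third derivatives. Section 4 proves the upper bound of expression (1.5), and Section 5 gives the lower bounds.

Inequality (1.3) belongs to the multipoint Taylor formulae of Waldron (1998), and other bounds for general positions are given by Conn, Scheinberg and Vicente (2008). For second differences along coordinate directions, Doikov and Grapiglia (2023, Lemma 3.3) bound the error of the second derivative matrix by a multiple of $nM\Delta$, while Theorem 24 of Chen, Hare and Roberts (2026) bounds its norm by $n\sup\|\nabla^2F\|$. Those proofs treat each matrix element separately, so in the sparse case they can only replace $n$ by a multiple of $1+\rho$. Structure is used to reduce the number of function values by Colson and Toint (2005) and by Bandeira, Scheinberg and Vicente (2012), and colourings are used to reduce the number of gradient differences by Coleman and Moré (1984). Our combination of averaging and Markov's inequality is taken from work on the sensitivity of Boolean functions (Nisan and Szegedy, 1994). Its version for bounded real functions is given by Filmus, Hatami, Keller and Lifshitz (2016), with Chebyshev polynomials as extremal examples. We know of no earlier bound on the accuracy of quadratic interpolation in terms of $\omega$ or $\chi$.

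## 2. The least value of the Lagrange bound

Shifts, uniform scalings and changes of sign of the variables preserve the pattern. Therefore in all proofs we assume $\underline x_0=0$, $\Delta=1$ and $\gamma_j=1$, $j=1,2,\ldots,n$. This section addresses the quantity

$$B=\max_{\|\underline x-\underline x_0\|\le\Delta}\ \sum_{i=1}^m|\ell_i(\underline x)|\,\|\underline x-\underline x_i\|^3.\tag{2.1}$$

We require a special case of Theorem 8 of Carbery and Wright (2001). It states that, if $\underline y$ is distributed uniformly on $[-1,1]^n$, and if $q$ is a nonzero polynomial of degree at most two, then

$$\mathrm{Prob}\big\{|q(\underline y)|\le\varepsilon\,[\mathbb E\,q(\underline y)^2]^{1/2}\big\}\le C\sqrt\varepsilon,\qquad\varepsilon>0.\tag{2.2}$$

The remainder of the argument is a trace calculation of a kind that is familiar from the study of projection constants.

**Theorem 1:** For every pattern, and for all positions of the interpolation points in $\mathcal R^n$ that define $Q$ uniquely, we have $B\ge c(\sqrt n+\rho)\Delta^3$. Coordinate points give $B\le27(1+8\sqrt n+3\rho)\Delta^3$.

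**Proof:** Let $\underline u$ be a unit vector with nonnegative components, and let $\underline z$ have the components $u_jy_j$, where $\underline y$ is as above, so $\|\underline z\|\le1$. We put $\sigma_i^2=\mathbb E\,\ell_i(\underline z)^2$. The root mean square of $\|\underline z-\underline x_i\|^2$ is at least its mean, which is $\frac13+\|\underline x_i\|^2$. We choose $\varepsilon$ so that the right hand side of (2.2) is $\frac14$. Then, for each $i$, the conditions

$$|\ell_i(\underline z)|\ge\varepsilon\sigma_i\quad\text{and}\quad\|\underline z-\underline x_i\|^2\ge\varepsilon\,(\tfrac13+\|\underline x_i\|^2)$$

hold together with probability at least $\frac12$. By taking the expectation of the sum in (2.1) at $\underline x=\underline z$, we obtain

$$B\ge c\sum_{i=1}^m\sigma_i\,(1+\|\underline x_i\|)^3.\tag{2.3}$$

Let $\underline g_i$ and $G_i$ be the gradient and second derivative matrix of $\ell_i$ at the origin. The functions $1$, $y_j$, $y_j^2-\frac13$ and $y_jy_k$, $j<k$, are orthogonal, which gives

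$$\sigma_i^2\ge\tfrac13\sum_ju_j^2(\underline g_i)_j^2+\tfrac19\sum_{\{j,k\}\in\mathcal E}u_j^2u_k^2(G_i)_{jk}^2.\tag{2.4}$$

Moreover, interpolation reproduces every $x_j$, and it reproduces $x_jx_k$ for every edge. A comparison of coefficients yields

$$\sum_i(\underline x_i)_j(\underline g_i)_j=1\quad\text{and}\quad\sum_i(\underline x_i)_j(\underline x_i)_k(G_i)_{jk}=1,\quad\{j,k\}\in\mathcal E.$$

We multiply these equations by $u_j$ and $u_ju_k$, respectively, and we add all of them. The Cauchy–Schwarz inequality and expressions (2.4) and (2.3) then provide

$$\sum_ju_j+\sum_{\{j,k\}\in\mathcal E}u_ju_k\le\sum_i\sigma_i\big(\sqrt3\,\|\underline x_i\|+3\|\underline x_i\|^2\big)\le CB.$$

The first sum is $\sqrt n$ if the components of $\underline u$ are equal, and the second sum is $\frac12\rho$ if $\underline u$ is a Perron vector of the adjacency matrix. Thus the lower bound is true.

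For coordinate points, the Lagrange functions of $\underline e_j+\underline e_k$, $\beta_j\underline e_j$ and $\underline e_j$ are

$$x_jx_k,\qquad\tfrac12x_j(x_j-1)\qquad\text{and}\qquad\frac{x_j(x_j-\beta_j)}{1-\beta_j}-x_j\sum_{k:\{j,k\}\in\mathcal E}x_k.$$

On the unit ball the sum of all their moduli is at most $4\sum_j|x_j|+3\sum_{\mathcal E}|x_jx_k|\le4\sqrt n+\frac32\rho$. The remaining Lagrange function is one minus the sum of the others, and every distance in (2.1) is at most three. The upper bound follows. □

The proof shows also that, for coordinate points, the greatest value of $\sum_i|\ell_i(\underline x)|$ on the ball has the order $\sqrt n+\rho$. Thus $\rho$ does govern the effect of arbitrary errors in the function values. We will find that it need not govern the truncation error.

## 3. The second derivative matrix of the model

We say that $F$ *has order* $r$ if it is a sum of functions that each depend on at most $r$ variables. For $J\subset\{1,\ldots,n\}$, we let $\underline x_J$ be the vector that agrees with $\underline x$ on $J$ and is zero elsewhere. Inclusion and exclusion gives the identity

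$$F=\sum_KF_K,\qquad F_K(\underline x)=\sum_{J\subset K}(-1)^{|K|-|J|}F(\underline x_J).\tag{3.1}$$

Each $F_K$ is as smooth as $F$ and depends only on the variables of $K$, and it is formed by taking a difference in every one of those variables. Therefore $F_K$ is zero if $F$ has order $r<|K|$. It is zero also if $F$ has the pattern $\mathcal G$ and $K$ is not a clique. In particular, a function with the pattern $\mathcal G$ has order $\omega$, which is the partial separability of Griewank and Toint (1982).

In this section and the next, $F$ has the pattern $\mathcal G$ and order $r\ge1$, and $Q$ interpolates at coordinate points. The choice $r=\omega$ is always allowed. We define

$$\kappa=\min[4r^2,\chi].\tag{3.2}$$

For $j\ne k$ we put

$$f_{jk}(s,t)=F(s\underline e_j+t\underline e_k)-F(s\underline e_j)-F(t\underline e_k)+F(0),\tag{3.3}$$

which is zero unless $\{j,k\}$ is an edge. The off-diagonal part of $G_Q$, say $S$, has the elements $S_{jk}=f_{jk}(1,1)$. The element $(G_Q)_{jj}$ is twice a second divided difference, so it equals $\partial_{jj}F(\xi_j\underline e_j)$ for some $\xi_j\in[-1,2]$. We recall also Markov's inequality, which states that every real polynomial $q$ of degree at most $r$ satisfies

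$$\max_{0\le p\le1}|q'(p)|\le2r^2\max_{0\le p\le1}|q(p)|.\tag{3.4}$$

**Theorem 2:** Let the assumptions of the previous paragraph hold, let $F$ be twice continuously differentiable, and let $\|\nabla^2F(\underline x)\|\le L$ whenever $\|\underline x-\underline x_0\|_\infty\le2\Delta$. Then $\|G_Q\|\le(1+\kappa)L$.

**Proof:** The diagonal part of $G_Q$ has norm at most $L$, so it suffices to prove $|\underline v^TS\underline v|\le\kappa L$ for every unit vector $\underline v$. Let $\underline u$ be distributed uniformly on $[0,1]^n$. Expression (3.3) implies

$$S_{jk}=\mathbb E\,\partial_{jk}F(\underline u_{\{j,k\}}),\qquad j\ne k.\tag{3.5}$$

Independently of $\underline u$, we form a random set $J$ by including each index independently with probability $p$, and we consider the function

$$q(p)=p\sum_{j\ne k}v_jv_k\,\mathbb E\,\partial_{jk}F(\underline u_{J\cup\{j,k\}}),\qquad0\le p\le1.$$

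Every nonzero term $\partial_{jk}F_K$ depends on at most $r-2$ variables besides $x_j$ and $x_k$. Hence $q$ is a polynomial of degree less than $r$, and equation (3.5) gives $q'(0)=\underline v^TS\underline v$.

Let $H(\underline x)$ be the off-diagonal part of $\nabla^2F(\underline x)$, whose norm is at most $2L$ on $[0,1]^n$. Both $j$ and $k$ belong to $J$ with probability $p^2$, so we have

$$|p\,q(p)|=\big|\mathbb E\,\underline v_J^TH(\underline u_J)\,\underline v_J\big|\le2L\,\mathbb E\|\underline v_J\|^2=2Lp.$$

Thus $|q|\le2L$ holds on $[0,1]$, and inequality (3.4) gives $|\underline v^TS\underline v|\le4r^2L$.

Next let $I_1,I_2,\ldots,I_\chi$ be the classes of a proper colouring of $\mathcal G$. The corresponding diagonal blocks of $S$ are zero. If $j\in I_a$ and $k\in I_b$, where $a\ne b$, then a clique that includes $j$ and $k$ includes no other member of $I_a\cup I_b$. It follows from (3.1) that $\underline u_{\{j,k\}}$ can be replaced by $\underline u_{I_a\cup I_b}$ in equation (3.5). Therefore the $(a,b)$ block of $S$ is an average of blocks of $\nabla^2F$, so its norm is at most $L$. We deduce

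$$|\underline v^TS\underline v|\le L\Big(\sum_a\|\underline v_{I_a}\|\Big)^2\le\chi L,$$

which completes the proof. □

There is a consequence for convexity. If the eigenvalues of $\nabla^2F$ are always in $[\mu,\nu]$, then we may apply the theorem to $F(\underline x)-\frac14(\mu+\nu)\|\underline x\|^2$. Thus the least eigenvalue of $G_Q$ is at least $\mu-\frac12\kappa(\nu-\mu)$, for every $n$ and every $\Delta$.

## 4. An error bound that depends on cliques

We now assume condition (1.2) in addition. A symmetric trilinear form on a Euclidean space has the same norm as its restriction to the diagonal (Banach, 1938). Hence every third partial derivative is bounded by $M$, and $\nabla^2F$ has the Lipschitz constant $M$.

One could apply Theorem 2 to $F$ minus its quadratic Taylor polynomial, but $L$ would have the order $\sqrt n\,M\Delta$, so the product $\kappa\sqrt n$ would occur. Two lemmas allow this product to be replaced by a sum. The part of the first one that depends on $r$ is a form of the sensitivity bound that is mentioned in Section 1.

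**Lemma 1:** For every index $j$ and all real $s$ and $t$, the functions (3.3) satisfy

$$\sum_{k\ne j}|\partial_s^3f_{jk}(s,t)|\le2\kappa M.$$

**Proof:** For sets $J$ that exclude $j$, we put

$$w(J)=\partial_{jjj}F\Big(s\underline e_j+t\sum_{k\in J}\underline e_k\Big),$$

so $|w(J)|\le M$. The terms of the required sum are the moduli of the numbers $\delta_k=w(\{k\})-w(\emptyset)$. Let $J_+$ and $J_-$ be the sets of indices for which $\delta_k$ is positive and negative.

If $J$ contains each member of $J_+$ independently with probability $p$, then $\mathbb E\,w(J)$ is a polynomial in $p$ of degree at most $r$. It is bounded by $M$ on $[0,1]$, and its derivative at zero is $\sum_{k\in J_+}\delta_k$. Inequality (3.4) and the same argument for $J_-$ give $\sum_k|\delta_k|\le4r^2M$.

Further, if $I$ is a colour class, then every $F_K$ depends on at most one variable of $I$. Hence $w(J)-w(\emptyset)=\sum_{k\in J}\delta_k$ holds for $J\subset I\setminus\{j\}$. The contribution from $I$ to the sum is therefore $w(I\cap J_+)-w(I\cap J_-)\le2M$, which gives $\sum_k|\delta_k|\le2\chi M$. □

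The second lemma expresses a Taylor remainder in terms of third differences at all scales, as in the usual proof of Marchaud's inequality. For a function $\phi$ of one variable we define

$$R\phi=\phi(1)-\phi(0)-\phi'(0),\qquad\tau_h\phi=\frac{\phi(2h)-2\phi(h)+\phi(0)}{2h^2},$$

$$D_h\phi=\phi(4h)-6\phi(2h)+8\phi(h)-3\phi(0).$$

These functionals are multiples of divided differences. Specifically, $R\phi$ and $\tau_h\phi$ are averages of $\frac12\phi''$, and $D_h\phi$ is an average of $4h^3\phi'''$, with nonnegative weights that are independent of $\phi$. From now on $h$, $h'$ and $T$ are integer powers of two, and $c_h=\min[1,2h]/(8h^2)$.

**Lemma 2:** If $\phi$ is twice continuously differentiable and $T\ge1$, then

$$(R-\tau_T)\phi=-\sum_{h<T}c_hD_h\phi.$$

**Proof:** The number $h\,\tau_h\phi$ is the difference between $[\phi(2h)-\phi(0)]/(2h)$ and $[\phi(h)-\phi(0)]/h$. Therefore a telescoping sum gives $R\phi=\sum_{h'\le1/2}h'\,\tau_{h'}\phi$, and the weights $h'$ add up to one. Moreover, the identity $\tau_{2h}-\tau_h=D_h/(8h^2)$ implies

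$$\tau_{h'}=\tau_T-\sum_{h'\le h<T}D_h/(8h^2).$$

We substitute this expression and reverse the order of summation, which is valid because $D_h\phi/h^2$ is bounded for $h<T$. The result follows, because the sum of the numbers $h'\le\min[h,\frac12]$ is $\min[1,2h]$. □

**Theorem 3:** Let $F$ have the pattern $\mathcal G$, order $r$, and continuous third derivatives that satisfy condition (1.2) throughout $\mathcal R^n$. Then interpolation at coordinate points gives the bounds

$$\|G_Q-\nabla^2F(\underline x_0)\|\le(\sqrt d+130\kappa)\,M\Delta\tag{4.1}$$

and

$$|Q(\underline x)-F(\underline x)|\le(\sqrt n+65\kappa)\,M\Delta^3,\qquad\|\underline x-\underline x_0\|\le\Delta.\tag{4.2}$$

**Proof:** In a product such as $R\otimes R$, the first factor acts on $s$ and the second on $t$. We introduce matrices $A$ and $W$ with zero diagonals and with the elements

$$A_{jk}=\partial_jF(\underline e_k)-\partial_jF(0)-\partial_{jk}F(0),\qquad W_{jk}=(R\otimes R)f_{jk},\qquad j\ne k.$$

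Because $f_{jk}$ vanishes when $s$ or $t$ is zero, we have

$$W_{jk}=f_{jk}(1,1)-\partial_sf_{jk}(0,1)-\partial_tf_{jk}(1,0)+\partial_s\partial_tf_{jk}(0,0).$$

It follows that the off-diagonal part of $G_Q-\nabla^2F(0)$ is $A+A^T+W$.

The $k$-th column of $A$ is the vector $\underline\nabla F(\underline e_k)-\underline\nabla F(0)-\nabla^2F(0)\underline e_k$ with its $k$-th component set to zero, so its length is at most $\frac12M$. Each row of $A$ has at most $d$ nonzero elements. Hence we find

$$\|A\underline v\|^2\le d\sum_{j,k}A_{jk}^2v_k^2\le\tfrac14dM^2\|\underline v\|^2,$$

which gives $\|A+A^T\|\le\sqrt d\,M$.

We turn to $W$. The difference between $R\otimes R$ and $(R-\tau_T)\otimes(R-\tau_T)$ consists of the three products $\tau_T\otimes R$, $R\otimes\tau_T$ and $\tau_T\otimes\tau_T$. In each of them we use the bound $|\tau_T\phi|\le2\sup|\phi'|/T$ for one factor, and we regard the other factor as an average of half a second derivative. The mixed third derivatives of $f_{jk}$ are bounded by $M$, so each product contributes at most $M/T$ when it is applied to $f_{jk}$. Therefore Lemma 2, applied in each variable, gives

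$$W=\lim_{T\to\infty}\sum_{h<T}\sum_{h'<T}c_hc_{h'}W^{h,h'},\qquad W^{h,h'}_{jk}=(D_h\otimes D_{h'})f_{jk},\tag{4.3}$$

where the diagonal of $W^{h,h'}$ is zero.

Now $W^{h,h'}_{jk}$ is $4h^3$ times an average over $s$ of the expression

$$\partial_s^3f_{jk}(s,4h')-6\,\partial_s^3f_{jk}(s,2h')+8\,\partial_s^3f_{jk}(s,h'),$$

with weights that are independent of $k$. Lemma 1 shows that the sum of the moduli of the elements of any row of $W^{h,h'}$ is at most $120\kappa Mh^3$. Because $f_{jk}(s,t)=f_{kj}(t,s)$, the corresponding sum for any column is at most $120\kappa Mh'^3$. The spectral norm of a matrix is bounded by the geometric mean of its greatest row and column sums of moduli. Thus we deduce

$$\|W^{h,h'}\|\le120\kappa M(hh')^{3/2}.$$

The exponent $\frac32$ makes the series (4.3) converge at both small and large scales. Indeed, we have

$$\sum_hc_hh^{3/2}=\tfrac18\sum_h\min[h^{-1/2},2h^{1/2}]=\tfrac18(4+3\sqrt2),$$

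which yields $\|W\|\le128\kappa M$.

The diagonal elements of $G_Q-\nabla^2F(0)$ have moduli at most $2M$, because $|\xi_j|\le2$. These three estimates and $\kappa\ge1$ establish inequality (4.1).

Finally, the error formula for quadratic interpolation in one variable gives $|(\underline g_Q)_j-\partial_jF(0)|\le\frac16|\beta_j|M\le\frac13M$. On the unit ball $F$ differs from its quadratic Taylor polynomial by at most $\frac16M$, and $Q(0)=F(0)$. Hence we find

$$|Q(\underline x)-F(\underline x)|\le\big(\tfrac13\sqrt n+\tfrac12\sqrt d+65\kappa+\tfrac16\big)M,\qquad\|\underline x\|\le1,$$

which implies inequality (4.2). □

When $\omega\le n^{1/4}$, the bound (4.1) is at most a multiple of $\sqrt n\,M\Delta$. This is the order of the standard bound for differences of exact *gradients* (Doikov and Grapiglia, 2023, Lemma 3.1), but here only function values are used. We have not tried to make the constants small, so the gain over inequality (1.3) is a statement about large $n$.

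The theorem remains useful after some of the coordinate points have been replaced. Let $\hat Q$ be the later model, with points $\underline{\hat x}_i$ and Lagrange functions $\hat\ell_i$. Then we have

$$\hat Q-Q=\sum_i\big[F(\underline{\hat x}_i)-Q(\underline{\hat x}_i)\big]\,\hat\ell_i,$$

and the retained points make no contribution. If $\underline x$ and the new points are in the ball, it follows that $|\hat Q(\underline x)-F(\underline x)|$ is at most the right hand side of (4.2) times $1+\sum|\hat\ell_i(\underline x)|$, where the sum is over the new points only.

## 5. Lower bounds and the need for the square

We begin with two examples that complete the proof of expression (1.5).

**Theorem 4:** Every pattern satisfies $\eta(\mathcal G)\ge c(\sqrt n+\omega)$.

**Proof:** The function $F(\underline x)=\frac16\sum_jx_j^3$ has order one, has every pattern, and allows $M=1$. Its error is

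$$F(\underline x)-Q(\underline x)=\tfrac16\sum_jx_j(x_j-1)(x_j-\beta_j).$$

On $[-\frac12,\frac12]$ the factor $(x_j-1)(x_j-\beta_j)$ has a constant sign and modulus at least $\frac34$. We pick $x_j=\pm\frac12n^{-1/2}$ so that every term is positive. Then the error is at least $\sqrt n/16$.

Next let $K$ be a clique of size $\omega$. Let $\psi$ be a fixed smooth function that has a constant value $\psi_0>0$ near zero and that vanishes on $[\frac12,\infty)$. We consider

$$F(\underline x)=\sum_{\{j,k\}\subset K}\psi\big(\|\underline x_K-\underline e_j-\underline e_k\|\big).$$

It has the pattern $\mathcal G$, because it depends only on the variables of $K$. The terms have disjoint supports, and the bounds on the directional derivatives of a radial function are independent of the dimension. Hence $M$ is an absolute constant.

The interpolation points have integer components, so the model is $Q(\underline x)=\psi_0\sum_{\{j,k\}\subset K}x_jx_k$. At the point $-\omega^{-1/2}\sum_{j\in K}\underline e_j$ we find $F=0$ and $Q=\frac12\psi_0(\omega-1)$. The two examples give the theorem. □

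We now ask whether the square in the definition (3.2) is needed. For $r\ge2$ we employ the polynomial

$$\Psi(s)=1-\frac{U_{r-1}(1-s)}r=1-\frac{\sin r\theta}{r\sin\theta}=\sum_{i=1}^{r-1}a_is^i,\qquad s=1-\cos\theta,$$

where $U_{r-1}$ is the Chebyshev polynomial of the second kind. Its first coefficient is $a_1=\frac13(r^2-1)$, and for $0<s\le1$ it has the properties

$$|\Psi(s)-1|\le1,\qquad|\Psi'(s)|\le\min[2r^2,\,2s^{-1}],\qquad|\Psi''(s)|\le\min[4r^4,\,6s^{-2}+rs^{-3/2}].\tag{5.1}$$

Indeed, the first property is the inequality $|\sin r\theta|\le r\sin\theta$, and then the bounds $2r^2$ and $4r^4$ come from (3.4). Differentiation gives $|d\Psi/d\theta|\le2/\sin\theta$, so $\sin^2\theta\ge s$ implies $|\Psi'|\le2/s$. The last bound follows from $|U_{r-1}(1-s)|\le s^{-1/2}$ and from the differential equation $(1-z^2)U''=3zU'-(r^2-1)U$ of $U=U_{r-1}$.

Both of our constructions have the form

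$$F(\underline x)=P(y_1,y_2,\ldots,y_n),\qquad y_j=\sin^2(\tfrac12\pi x_j),\tag{5.2}$$

where the polynomial $P$ has degree at most one in each variable. Subscripts on $P$ denote partial derivatives, and primes on $y_j$ denote derivatives with respect to $x_j$. We note the bounds $0\le y_j\le1$, $(y_j')^2\le\pi^2y_j$, $|y_j''|\le\frac12\pi^2$ and $|y_j'''|\le\frac12\pi^3$.

**Theorem 5:** Let $\mathcal G$ be the complete graph and let $1\le r\le n$. Among the functions of order $r$ that satisfy condition (1.2), the supremum of the error of interpolation at coordinate points, on the ball $\|\underline x-\underline x_0\|\le\Delta$, lies between two positive absolute multiples of $(\sqrt n+\min[r^2,n])M\Delta^3$.

**Proof:** Theorem 3 gives the upper bound, and the cubic of Theorem 4 gives the lower bound $M\sqrt n/16$. A function of order $r$ has every greater order too. Therefore it suffices to construct an error of at least $(cr^2-C)M$ when $2\le r\le\sqrt n/10$.

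Let $b$ be a polynomial of degree $r$ such that $b'(t)=\Psi(t/n)$. Expression (5.1) provides

$$|b'(t)|\le2,\qquad|b''(t)|\le C(1+t)^{-1},\qquad|b'''(t)|\le C(1+t)^{-3/2},\qquad0\le t\le n.\tag{5.3}$$

We put $P(\underline y)=\mathbb E\,b(Z)$, where $Z$ is a sum of $n$ independent zero-one variables with means $y_1,\ldots,y_n$. Then $P$ has total degree at most $r$, so the function (5.2) has order $r$.

The derivative of $P$ with respect to $l\le3$ distinct variables is the expectation of the $l$-th forward difference of $b$ at $Z'$, where $Z'$ is the sum of the other $n-l$ zero-one variables. That difference is an average of $b^{(l)}$ on $[Z',Z'+l]$. The mean of $Z'$ is at least $\sigma-3$, where $\sigma=\sum_jy_j$, and Chernoff's inequality bounds the probability of $Z'\le\frac12\mathbb EZ'$ by $\exp(-\frac18\mathbb EZ')$. Thus conditions (5.3) give

$$|P_j|\le2,\qquad|P_{jk}|\le C(1+\sigma)^{-1},\qquad|P_{jkl}|\le C(1+\sigma)^{-3/2}.$$

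Derivatives of $P$ with a repeated subscript are zero. The third derivative of $F$ along a unit vector $\underline v$ is

$$\sum_jP_j\,y_j'''v_j^3+3\sum_{j,k}P_{jk}\,y_j''v_j^2\,y_k'v_k+\sum_{j,k,l}P_{jkl}\,y_j'v_j\,y_k'v_k\,y_l'v_l.$$

Because $\sum_k|y_k'v_k|\le\pi\sqrt\sigma$, condition (1.2) holds with an absolute constant $M$.

Every off-diagonal element of $G_Q$ is $b(2)-2b(1)+b(0)$, which is an average of $b''$ on $[0,2]$. We have $b''(0)=a_1/n\ge r^2/(4n)$ and $|b'''|\le4r^4/n^2\le r^2/(25n)$, so these elements are at least $r^2/(6n)$. On the other hand $\nabla^2F(0)$ is diagonal, and the errors of the diagonal elements of $G_Q$ are at most $2M$. Hence, when every component of $\underline v$ is $n^{-1/2}$, we find

$$(Q-F)(\underline v)+(Q-F)(-\underline v)\ge\underline v^T[G_Q-\nabla^2F(0)]\,\underline v-\tfrac13M\ge\frac{(n-1)r^2}{6n}-\tfrac73M.$$

One of the two errors on the left has the required size. □

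This example has a small order but a dense pattern. In order to make the clique number small too, we retain only the monomials that belong to cliques of a sparse random graph.

**Theorem 6:** For every integer $r\ge3$, there exist a graph $\mathcal G$ with $\omega\le2r+3$ and a smooth function $F$ with the pattern $\mathcal G$, such that $\|\nabla^2F\|\le45$ holds everywhere, but interpolation at coordinate points gives $\|G_Q\|\ge\frac14r^2$. Thus the factor $1+4\omega^2$ that is provided by Theorem 2 has the least possible order as a function of $\omega$.

**Proof:** We fix $r$ and let $n$ tend to infinity. Each edge is included independently with probability $p=n^{-1/(r+1)}$. The expected number of cliques of size $t=2r+4$ is at most $n^tp^{t(t-1)/2}$, which tends to zero.

Let $N(K)$ be the set of vertices that are adjacent to every member of $K$, and put $\nu_l=np^l$. Because $\nu_r=n^{1/(r+1)}$, Chernoff's inequality and a union bound show that, with probability tending to one, the condition

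$$|N(K)|=(1+o(1))\,\nu_{|K|},\qquad1\le|K|\le r,\tag{5.4}$$

holds uniformly for all sets $K$ of these sizes. We pick graphs that have this property and $\omega\le2r+3$. All the $o(1)$ terms below are uniform in $K$ and in $\underline y\in[0,1]^n$.

We let $F$ be the function (5.2) with

$$P(\underline y)=\sum_{i=1}^{r-1}\frac{i!\,a_i}{\nu_1\nu_2\cdots\nu_i}\ \sum_{|K|=i+1}\ \prod_{k\in K}y_k,$$

where the inner sum is over cliques, so $F$ has the pattern $\mathcal G$. For a nonempty clique $K$, we write $\mathrm{av}_k$ for the operation $\nu_{|K|}^{-1}\sum_{k\in N(K)}$, and we define

$$t_0(K)=1,\qquad t_i(K)=\mathrm{av}_k\,\big[y_k\,t_{i-1}(K\cup\{k\})\big],\qquad s(K)=t_1(K).$$

Condition (5.4) gives $0\le s(K)\le1+o(1)$. By counting the orderings of each clique, we obtain

$$P_j=\sum_{i=1}^{r-1}a_i\,t_i(\{j\}),\qquad P_{jk}=\nu_1^{-1}\sum_{i=1}^{r-1}i\,a_i\,t_{i-1}(\{j,k\}),\quad\{j,k\}\in\mathcal E.\tag{5.5}$$

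We claim that $s(K\cup\{k\})$ is close to $s(K)$ on average when $l=|K|\le r-2$. Changing the order of summation and applying condition (5.4), we find

$$\mathrm{av}_k\,s(K\cup\{k\})=\frac1{\nu_l\nu_{l+1}}\sum_{u\in N(K)}y_u\,|N(K\cup\{u\})|=s(K)+o(1),$$

$$\mathrm{av}_k\,s(K\cup\{k\})^2=\frac1{\nu_l\nu_{l+1}^2}\sum_{u,w\in N(K)}y_uy_w\,|N(K\cup\{u,w\})|=s(K)^2+o(1).$$

The second line uses $\nu_l\nu_{l+2}=\nu_{l+1}^2$, and its terms with $u=w$ contribute only $\mathcal O(1/\nu_{l+1})$. These equations, the relation $\mathrm{av}_k1=1+o(1)$ and the Cauchy–Schwarz inequality imply

$$\mathrm{av}_k\,|s(K\cup\{k\})-s(K)|=o(1).\tag{5.6}$$

It follows by induction on $i$ that $t_i(K)=s(K)^i+o(1)$ holds for $|K|+i\le r$.

We put $s_j=s(\{j\})$. Equations (5.5) and another application of (5.6) now give

$$P_j=\Psi(s_j)+o(1),\qquad\sum_ky_k|P_{jk}|=s_j|\Psi'(s_j)|+o(1).$$

By expression (5.1), both moduli are at most three when $n$ is large. Further, we have $|y_j'y_k'v_jv_k|\le\frac12\pi^2(y_kv_j^2+y_jv_k^2)$. Therefore every unit vector $\underline v$ satisfies

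$$|\underline v^T\nabla^2F\,\underline v|\le\sum_j|P_j\,y_j''|\,v_j^2+\pi^2\sum_jv_j^2\sum_ky_k|P_{jk}|\le\tfrac92\pi^2<45.$$

Finally, $F$ is zero on the coordinate axes, and $F(\underline e_j+\underline e_k)=a_1/\nu_1$ holds for every edge. Hence $G_Q$ is $a_1/\nu_1$ times the adjacency matrix of $\mathcal G$. All the degrees are $(1+o(1))\nu_1$, so $\|G_Q\|$ tends to $\frac13(r^2-1)$, which exceeds $\frac14r^2$. □

One case is left open. Theorem 5 shows that the square is needed in Theorem 3 as a function of the order $r$, and Theorem 6 shows that it is needed in Theorem 2 as a function of $\omega$. The graphs of Theorem 6, however, are so large that $\sqrt n$ dominates both sides of expression (1.5). We have not determined the order of $\eta(\mathcal G)$ when $\omega$ is much greater than $n^{1/4}$ and $\chi$ is much greater than $\sqrt n+\omega$.
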